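# Implicit Regularization in Path Following: Polylogarithmically Many Linear Solves for Bounded Linear and Quadratic Programs with Deterministic Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of interior-point methods charges about $\sqrt n$ linear solves for each constant-factor gain in accuracy, because a single coordinate might absorb an entire step. Ma, Wang, Chi and Chen showed that a similar precaution is unnecessary for gradient descent under random designs: the iterates stay incoherent without being forced to.

This paper establishes such a phenomenon for path following, with no randomness in the matrix. We construct a separable barrier, calibrated to the distribution of the costs and bounds, whose central path is incoherent for every monotone matrix. Consequently, box-constrained convex quadratic programs and bilinear games with an arbitrary matrix of bounded norm and Gaussian costs are solved exactly with $\mathrm{poly}\log n$ linear solves. The same holds for linear programs $\min\{c^\top x: Ax=b,\ 0\le x\le 1\}$ with constant-size Gaussian perturbations of $b$ and $c$, under a deterministic condition on the row space of $A$. The proof combines a leave-one-out construction with an exact integration by parts.

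## 1 Introduction

### 1.1 Programs with bounded variables

Call $M\in\mathbb R^{n\times n}$ *monotone* if $M+M^\top\succeq0$. We study the problem

$$\text{find } x\in[0,1]^n\quad\text{such that}\quad\langle Mx+c,\,x'-x\rangle\ge0\quad\text{for all }x'\in[0,1]^n. \tag{1}$$

It contains two basic classes.

- **Convex quadratic programs.** For symmetric $M$, (1) minimizes $\frac12x^\top Mx+c^\top x$ over the cube. The Hessian may be singular.
- **Bilinear games and penalized linear programs.** For $M=\begin{pmatrix}0&A^\top\\-A&0\end{pmatrix}$ and $c=(c_1,c_2)$, (1) is the primal-dual form of minimizing $c_1^\top u+\sum_i(Au-c_2)_{i,+}$ over a cube.

We also treat linear programs with hard constraints:

$$\text{minimize } c^\top x\quad\text{subject to}\quad Ax=b,\quad x\in[0,1]^n. \tag{2}$$

### 1.2 Path following with short steps

A path-following method replaces the bounds by a barrier of strength $\mu$ and tracks the solution as $\mu\downarrow0$. Its main cost is solving systems whose matrix is $M$ plus a positive diagonal matrix. Classical theory lowers $\mu$ by a factor $1-\Theta(n^{-1/2})$ per solve [Ren88, NN94], although practical iteration counts barely grow with $n$.

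The factor $\sqrt n$ comes from bounding an $\ell_\infty$ norm by an $\ell_2$ norm. Ma, Wang, Chi and Chen [MWCC20] removed a loss of this kind from the analysis of gradient descent. Their argument rests on independent design vectors, and they asked about more general designs and other algorithms. In mathematical programming the matrix typically encodes structure, while prices and demands are noisy. So we ask: *can noise in $O(n)$ numbers keep a trajectory incoherent when the matrix is chosen by an adversary?*

### 1.3 This paper

The answer is yes, for a suitable barrier:

> *If the barrier is calibrated to the distribution of the costs and bounds, then the central path is incoherent for every monotone matrix.*

The barrier treats each coordinate separately and places no constraint on the speed of the path. In this sense the regularization is implicit. It has the following consequences.

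- **Problem (1), informal.** For any monotone $M$ of bounded norm and Gaussian $c$, the exact solution is found with $\mathrm{poly}\log n$ linear solves.
- **Problem (2), informal.** The same is true for Gaussian $b$ and $c$, provided that the row space of $A$ contains no nearly sparse vector.

**Table 1.** Number of linear solves. The input models differ between rows.

| Result | Matrix | Other data | Accuracy | Linear solves |
|---|---|---|---|---|
| [Ren88, NN94] | arbitrary | arbitrary | $\epsilon$ | $\sqrt n\log(1/\epsilon)$ |
| [Ye94] | Gaussian | Todd's models | exact | $\sqrt n\log n$ |
| [ST03] | perturbed | perturbed | exact | $\sqrt n\log(n/\sigma)$ |
| Theorem 1 | arbitrary, bounded norm | Gaussian $c$ | exact | $\mathrm{poly}\log n$ |
| Theorem 2 | any with spread row space | Gaussian $b,c$ | exact | $\mathrm{poly}\log n$ |

These are average-case results, and the algorithm is told the input distribution, including its mean. We count linear solves in exact real arithmetic. Between solves, the algorithm performs matrix-vector products and evaluates or inverts explicit monotone functions of one variable, for all coordinates in parallel.

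### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $v_P$ for the restriction of $v$ to an index set $P$. The letters $C,C_1,\dots$ denote absolute constants. A dot denotes $\mu\,\partial/\partial\mu$. A parameter $\kappa$, larger than a sufficiently large absolute constant $\kappa_0$, is fixed in Section 3.3. **Throughout, $X\lesssim Y$ means $X\le\kappa^CY$**, and $X\approx Y$ means $X\lesssim Y\lesssim X$.

## 2 Implicit regularization: a case study

This section is informal and is not used in the proofs.

### 2.1 Path-following theory revisited

A central path solves $Mz+Y_\mu(z)=0$, where $Y_\mu$ acts coordinatewise and includes the cost. Let $D$ be its diagonal Jacobian, and set $G=(M+D)^{-1}$ and $\varphi=\dot Y_\mu$. In the local scaling, the velocity of the path is

$$h=\mu^{-1/2}D^{1/2}\dot z=-\big(D^{1/2}GD^{1/2}\big)\,(\mu D)^{-1/2}\varphi. \tag{3}$$

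The matrix in parentheses is a contraction, and the vector it acts on has bounded entries. Hence $\|h\|=O(\sqrt n)$. The Jacobian, however, is stable for a time $1/\|h\|_\infty$, which may be much longer.

### 2.2 Why the logarithmic barrier can be coherent

Take $M=n^{-1/2}(e_1\mathbf 1^\top-\mathbf 1e_1^\top)$, and give the leaves $j\ge2$ independent costs with a common nonzero mean. Under the logarithmic barrier, the average leaf moves by a constant as $\mu$ goes from $1$ to $1/2$. The force on coordinate $1$ then changes by order $\sqrt n$, so that coordinate can cross its interval in time $n^{-1/2}$. Noise does not help, since the culprit is a common drift.

### 2.3 Removing the drift

Give the interval of each coordinate a random offset, so that $Y_\mu$ becomes a random increasing curve. We arrange that, at every fixed point $u$, *the law of $Y_\mu(u)$ does not depend on $\mu$*. Then the response of a coordinate to any fixed force has no drift. Section 6 shows that the resulting cancellation survives every monotone linear coupling between the coordinates.

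## 3 Main results

### 3.1 Arbitrary matrices and Gaussian costs

**Theorem 1.** Let $n\ge3$, let $M$ be monotone, and let $c\sim\mathcal N(\bar c,\sigma^2I)$ with $\bar c$ arbitrary. Suppose $\|M\|\le R\sigma$, where $R\ge1$. There is a randomized algorithm that, given $(M,\bar c,\sigma,c)$, performs at most

$$\big(e^{R^2}\log n\big)^C$$

linear solves and returns the exact solution of (1) with probability $1-O(n^{-10})$.

- **No assumption on the design.** The matrix may be sparse, structured or singular. No condition number enters.
- **Exact output.** The algorithm identifies the active set and then solves for the remaining coordinates.

### 3.2 Linear programs with equality constraints

**Theorem 2.** Let $A\in\mathbb R^{m\times n}$ have orthonormal rows, and suppose that

$$\|y\|\le R\,\|y\|_1/\sqrt n\qquad\text{for all }y\in\operatorname{range}(A^\top). \tag{4}$$

Let $\bar b=A\bar x$ for some $\bar x\in[\frac14,\frac34]^n$, let $\|\bar c\|\le\sqrt n$, and let $0<\sigma\le1/(16R)$. Draw $b\sim\mathcal N(\bar b,\sigma^2I)$ and $c\sim\mathcal N(\bar c,\sigma^2I)$ independently. There is a randomized algorithm that, given $(A,\bar b,\bar c,R,\sigma,b,c)$, performs $O_{R,\sigma}(\log^Cn)$ linear solves and returns the exact solution of (2) with probability $1-O(n^{-10})$.

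Condition (4) is deterministic. For $m\le(1-\epsilon)n$, it holds with $R=R(\epsilon)$ for most subspaces [Kas77] and for the row spaces of most $\pm1$ matrices [LPRTV05].

### 3.3 General distributions and the calibrated path

Both theorems follow from an analysis of the problem

$$\text{find } z\in\mathcal Z:=\prod_{j=1}^n[a_j,a_j+1]\quad\text{with}\quad\langle Mz+q+c,\,z'-z\rangle\ge0\quad\text{for all }z'\in\mathcal Z, \tag{5}$$

where $M$ and $q$ are deterministic and $M$ is monotone.

**Definition 1 (Regularity).** Let $K\ge2$. The pair $(a,c)$ is *$K$-regular* if its $2n$ entries are independent and the following hold for every $j$.

1. The cost $c_j$ has distribution function $F_j$ and a positive continuous density $f_j$, with $K^{-1}\le f_j/(F_j(1-F_j))\le K$.
2. The offset $a_j$ has a positive, unimodal, $C^1$ density $p_j$, with $|p_j'|\le Kp_j$ and $\int_{u-1}^up_j\le K\big(p_j(u-1)+p_j(u)\big)$ for all $u$.

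Fix $\kappa\ge\max\{K,\log n,\kappa_0\}$, and let $\mu$ range over

$$[\mu_{\min},\mu_{\max}]:=[e^{-\kappa^2},\kappa^{-10}].$$

We build the curve for one coordinate and drop the index $j$. Given that $u\in(a,a+1)$, the position $x=u-a\in(0,1)$ has density and distribution function

$$\pi_u(x)=\frac{p(u-x)}{\int_{u-1}^up},\qquad \rho_u(x)=\int_0^x\pi_u .$$

Define

$$B(x)=\log\Big(1+\frac{\mu}{1-x}\Big)-\log\Big(1+\frac\mu x\Big),\qquad U(u,x)=\log\frac{\rho_u(x)}{1-\rho_u(x)},\qquad V=B+\mu\kappa^6U .$$

Away from the endpoints, $B$ is close to $\mu$ times the derivative of the logarithmic barrier. Let $H(y)=(1+e^{-y/2})^{-1}$ and $\xi=H^{-1}(F(c))$. Set

$$H_{\mu,u}(y)=\int_0^1H\big(y-V(u,x)\big)\pi_u(x)\,dx,\qquad S_{\mu,u}=F^{-1}\circ H_{\mu,u},$$

$$Y_\mu(u)=S_{\mu,u}\big(\xi+V(u,u-a)\big),\qquad u\in(a,a+1). \tag{6}$$

Given $u\in(a,a+1)$, the variable $\xi+V$ has distribution function $H_{\mu,u}$. Thus $Y_\mu(u)$ has the law of $c$ for every $\mu$. The term $U$ ensures that this recalibration leaves the curve increasing.

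The *calibrated path* $z(\mu)$ is the solution of

$$Mz+q+Y_\mu(z)=0. \tag{7}$$

Along the path, write

$$\delta_j=\operatorname{dist}(z_j,\{a_j,a_j+1\}),\quad s_j=\delta_j+\mu,\quad d_j=Y_{j,\mu}'(z_j),\quad \varphi_j=\dot Y_{j,\mu}(z_j),\quad h_j=\sqrt{d_j/\mu}\;\dot z_j,$$

where $\varphi_j$ is the derivative at fixed $z_j$.

**Theorem 3 (Implicit regularization).** Let $(a,c)$ be $K$-regular. For every monotone $M$, every $q$, every $\mu\in[\mu_{\min},\mu_{\max}]$ and every even $k\ge2$,

$$\Big(\frac1n\sum_{j=1}^n\mathbb E\,h_j^k\Big)^{1/k}\le\kappa^Ck .$$

In particular, $\max_j|\dot z_j|/\sqrt{\delta_js_j}\le\kappa^{C}$ with probability at least $1-e^{-\kappa^2}$.

The bound does not depend on $M$, not even through its norm. It permits the long steps of the following algorithm.

---

**Algorithm 1: calibrated path following**

Let $\gamma=\kappa^{-C_1}$, $T=\lceil\kappa^{C_2}\rceil$ and $\theta=e^{-\kappa^2/8}$. Let $\mu_0>\dots>\mu_T$ be the geometric sequence from $\mu_{\max}$ to $\mu_{\min}$. Start from $\tilde z=a+\frac12\mathbf 1$.

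**For** $t=0,\dots,T$, with $\mu=\mu_t$:

1. *Local model.* If $t=0$, set $w_j=1$ and $\hat Y=Y_\mu$. Otherwise set
$$r_j=\operatorname{dist}(\tilde z_j,\{a_j,a_j+1\})+\mu/\kappa,\qquad w_j=\mu/r_j^2,$$
$$I_j=\{u\in(a_j,a_j+1):|u-\tilde z_j|\le r_j/2\}.$$
Let $\hat Y_j=Y_{j,\mu}$ on $I_j$, and continue it linearly with slope $w_j$ past each endpoint of $I_j$ that lies in $(a_j,a_j+1)$.

2. *Inner iterations.* Let $W=\operatorname{diag}(w_j)$ and $z'=\tilde z$. Repeat $\lceil\kappa^{C_3}\rceil$ times: solve the scalar equations (8a) for $z$, then the linear system (8b) for $z'$.
$$(1-\gamma)Wz+\hat Y(z)=(1-\gamma)Wz'-Mz'-q, \tag{8a}$$
$$\big(M+(1+\gamma)W\big)z'=(1+\gamma)Wz-\hat Y(z)-q. \tag{8b}$$

3. Replace $\tilde z$ by the projection of $z'$ onto $\mathcal Z$.

**Rounding.** Move each coordinate of $\tilde z$ that is within $5\theta$ of a bound to that bound. Determine the other coordinates from their equations $(Mz+q+c)_j=0$.

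---

**Theorem 4.** Let $(a,c)$ be $K$-regular and let $\kappa=\max\{K,\|M\|,\log n,\kappa_0\}$. Algorithm 1 performs at most $\kappa^C$ linear solves and returns the exact solution of (5) with probability at least $1-n^{-10}$.

- **Small noise.** Take logistic costs and Student $t_3$ offsets of scale $\sigma\le1$, with arbitrary centers. Then $K=O(\sigma^{-3})$, so the count is polynomial in $\|M\|$, $1/\sigma$ and $\log n$.

## 4 Related work

- *Worst-case bounds.* The $\sqrt n$ bound is due to Renegar [Ren88], and Lee and Sidford [LS14] replaced $n$ by the rank. Vladu [Vla25] obtained $n^{1/3}$ for M-matrices. Central paths can be very long in the worst case, for any self-concordant barrier [ABGJ18, AGV22].
- *Probabilistic bounds.* Mizuno, Todd and Ye [MTY93] anticipated logarithmic iteration counts by treating the subspace at each iteration as freshly random. Dunagan, Spielman and Teng [DST03] survey such one-step heuristics and the difficulty of making them rigorous. The rigorous analyses [Ye94, AJPY99, ST03, DST03] control the required precision and retain a polynomial factor in $n$. We know of no earlier polylogarithmic bound for exact solution that allows an arbitrary matrix.
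- *Leave-one-out arguments.* The view that incoherence permits long steps, and its proof by deleting one sample, come from [MWCC20]. Han [Han25] treats general single-index models with independent design entries. Here we delete one cost and one interval, and the matrix stays fixed.

Several tools are borrowed. Modifying a function outside a coordinatewise window along a homotopy is an idea of Bubeck, Cohen, Lee and Li [BCLL18]. Iteration (8) is Peaceman–Rachford splitting [LM79]. The moment recursion is in the spirit of Stein's method for concentration [Cha07]. The rounding analysis is related to the isolation lemma [MVV87, BV06].

## 5 A general recipe for path analysis

> **Step 1.** Describe the geometry of one curve, and show that its motion has mean zero at every fixed point of the plane.
>
> **Step 2.** Leave out coordinate $l$ and condition on the solution. Only one scalar remains random, namely the position of $z_l$ within its interval.
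>
> **Step 3.** Integrate by parts in that scalar. This replaces each entry of $G$ by its square, and the squares are summable by monotonicity.

The solution depends strongly on the omitted data, so we do not compare two nearby trajectories. Instead, the Jacobian created by conditioning cancels exactly against the denominator of the response $G_{il}$.

## 6 Analysis of the calibrated path

### 6.1 Step 1: characterizing the local geometry

For $x=u-a\in(0,1)$, put $\delta=\min\{x,1-x\}$, $s=\delta+\mu$, $d=Y_\mu'(u)$ and $\varphi=\dot Y_\mu(u)$.

**Lemma 1.** The map $Y_\mu$ is an increasing bijection from $(a,a+1)$ onto $\mathbb R$, and it is jointly $C^1$ in $(u,\mu,\xi)$. Moreover,

$$d\approx\frac{\mu}{\delta s},\qquad|\varphi|\lesssim\sqrt{\mu d}, \tag{9}$$

$$-\frac{\kappa^{10}\mu}{x}\le Y_\mu(u)-c\le\frac{\kappa^{10}\mu}{1-x}, \tag{10}$$

$$\log(s/\delta)\le2\,\big|H^{-1}(F(Y_\mu(u)))-H^{-1}(F(c))\big|+4. \tag{11}$$

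*Proof.* See Appendix A.1. ∎

Hence $M+Y_\mu$ is maximal monotone and strongly monotone, and (7) has a unique solution. By the implicit function theorem it is $C^1$ in $\mu$ and satisfies (3), with $D=\operatorname{diag}(d_j)$.

Since $D^{-1/2}MD^{-1/2}$ is monotone, $D^{1/2}GD^{1/2}=(I+D^{-1/2}MD^{-1/2})^{-1}$ has norm at most one. Therefore

$$\Pi_{il}:=d_iG_{il}^2d_l\quad\text{satisfies}\quad\sum_i\Pi_{il}\le1,\qquad\sum_l\Pi_{il}\le1. \tag{12}$$

By (3) and (9), we also have $\|h\|\lesssim\sqrt n$ deterministically.

Next fix $u,y\in\mathbb R$. The curves through the point $(u,S_{\mu,u}(y))$ are indexed by $x\in(0,1)$, via $a=u-x$ and $\xi=y-V(u,x)$. Regard $d$ and $\varphi$ as functions of $x$ along this family, and define

$$\omega(x)=H'\big(y-V(u,x)\big)\pi_u(x),\qquad\tau(x)=\frac1{\omega(x)}\int_0^x\omega\varphi .$$

**Lemma 2 (Calibration).** For all $u$ and $y$,

$$\int_0^1\omega\varphi\,dx=0,\qquad|\tau|\lesssim\mu\sqrt{\delta/s},\qquad|\partial_x\varphi|\lesssim d,\qquad|\partial_xd|\lesssim d/\delta .$$

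*Proof.* See Appendix A.2. ∎

### 6.2 Step 2: introducing the leave-one-out systems

Fix $l$ and condition on $(a_j,c_j)_{j\ne l}$. For $u\in\mathbb R$, let $z^{(l)}(u)$ be the vector that has $l$th entry $u$ and satisfies every equation of (7) except the $l$th. It is unique, is $C^1$ in $u$, and does not involve $(a_l,c_l)$. Put

$$\Gamma(u)=(Mz^{(l)}(u)+q)_l,\qquad v=\partial_uz^{(l)}(u),\qquad\chi=\Gamma'(u).$$

Then $v_l=1$ and $(Mv)_j=-d_jv_j$ for $j\ne l$. It follows that $\chi=v^\top Mv+\sum_{j\ne l}d_jv_j^2\ge0$.

The true solution is $z^{(l)}(u)$ at the unique $u$ with $\Gamma(u)+Y_{l,\mu}(u)=0$. At that point $(M+D)v=(\chi+d_l)e_l$, so

$$G_{il}=\frac{v_i}{\chi+d_l}. \tag{13}$$

We now replace the variables $(a_l,\xi_l)$ by $u=z_l$ and $x=z_l-a_l$. This is a bijection from $\mathbb R^2$ onto $\mathbb R\times(0,1)$, with inverse

$$a_l=u-x,\qquad \xi_l=y(u)-V(u,x),\qquad\text{where } y(u):=S_{\mu,u}^{-1}(-\Gamma(u)).$$

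At fixed $a_l$, implicit differentiation gives $|\partial\xi_l/\partial u|=(\chi+d_l)/S'_{\mu,u}(y(u))$. Hence $(u,x)$ has density

$$\frac{\int_{u-1}^up_l}{S'_{\mu,u}(y(u))}\;\omega(x)\,\big(\chi+d_l(x)\big). \tag{14}$$

When $x$ varies with $u$ fixed, the following stay unchanged: $z$, $v$, $\chi$, and $d_j,\varphi_j$ for $j\neq l$. Write $\partial_l$ for the derivative in $x$ at fixed $u$. Differentiating $(M+D)\dot z=-\varphi$ gives

$$\partial_l\dot z_i=-G_{il}\,\big(\partial_l\varphi_l+\dot z_l\,\partial_ld_l\big). \tag{15}$$

### 6.3 Step 3: establishing incoherence

*Proof of Theorem 3.* Put $\Phi_i=\sqrt{d_i/\mu}\;h_i^{k-1}$. Since $\dot z=-G\varphi$,

$$\mathbb E\,h_i^k=-\sum_l\mathbb E\,[G_{il}\varphi_l\Phi_i].$$

Each summand is bounded, by (9) and (12). The term $l=i$ is $\lesssim\mathbb E|h_i|^{k-1}$.

**Step 3(a): integration by parts.** Let $l\ne i$. The factor $\chi+d_l$ in (14) cancels the denominator in (13). Up to a factor independent of $x$, the integral over $x$ is therefore

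$$v_i\int_0^1\omega\varphi_l\,\Phi_i\,dx=-v_i\int_0^1\omega\tau_l\,\partial_l\Phi_i\,dx .$$

There is no boundary term, because $\omega\tau_l$ vanishes at both ends by Lemma 2 and $\Phi_i$ is bounded in $x$. Restoring the density and using (15), we obtain the exact identity

$$\mathbb E\,[G_{il}\varphi_l\Phi_i]=(k-1)\,\mathbb E\Big[\frac{d_iG_{il}^2}{\mu}\,h_i^{k-2}\;\tau_l\big(\partial_l\varphi_l+\dot z_l\,\partial_ld_l\big)\Big]. \tag{16}$$

**Step 3(b): bounding the integrand.** By (9), $|\dot z_l|\lesssim\sqrt{\delta_ls_l}\,|h_l|$. Lemma 2 then yields

$$\big|\tau_l(\partial_l\varphi_l+\dot z_l\,\partial_ld_l)\big|\lesssim\mu d_l(1+|h_l|).$$

So the integrand in (16) is $\lesssim\Pi_{il}|h_i|^{k-2}(1+|h_l|)$. This bound also shows that the integrals above converge absolutely.

**Step 3(c): combining the bounds.** Sum over $i$ and $l$, using (12) and $|h_i|^{k-2}|h_l|\le|h_i|^{k-1}+|h_l|^{k-1}$. With $m_r=n^{-1}\sum_i\mathbb E|h_i|^r$, we get

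$$m_k\lesssim k\,(m_{k-1}+m_{k-2}).$$

Let $X=m_k^{1/k}<\infty$. Jensen's inequality gives $m_r\le X^r$ for $r\le k$. Hence $X^2\lesssim k(X+1)$, and so $X\lesssim k$. The last claim follows from (9) and Markov's inequality with $k=2\lceil\kappa^2\rceil$. ∎

## 7 Analysis of the algorithm

### 7.1 Error contraction and rounding

In an inner iteration, let $P$ be the set of $j$ for which the chord of $\hat Y_j$ between $z_j$ and $z_j(\mu)$ has slope greater than $w_j/\gamma$. If the two points coincide, take the slope to be $w_j$.

**Lemma 3 (Contraction).** Let $\|M\|\le e^{\kappa^2}$. Suppose that either $t=0$ and $\|\tilde z-z(\mu)\|\le\sqrt n$, or $t\ge1$ and $z_j(\mu)\in I_j$ for all $j$.

1. If $t\ge1$, every $j\in P$ has $\delta_j\le5\mu/\kappa$ at $z(\mu)$.
2. If $t=0$, every inner iterate obeys $\|Y_\mu(z)-Y_\mu(z(\mu))\|\le\sqrt n+\|M(\tilde z-z(\mu))\|$.
3. Suppose that in every inner iteration
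$$\|(M\zeta)_P\|\le\kappa\big(\|\zeta\|+\|(M\zeta)_{P^c}\|\big)\quad\text{for all }\zeta\in\mathbb R^n. \tag{17}$$
Then the stage ends with $\|\tilde z-z(\mu)\|\le e^{-2\kappa^2}$.

*Proof.* See Appendix B.1. ∎

**Lemma 4 (Rounding).** Let $(a,c)$ be $K$-regular. Consider (5) over $\mathcal Z'=\{z\in\mathcal Z:Az=\bar b\}$, where the equations are deterministic and may be absent. With probability at least $1-CnK\theta$, either $\mathcal Z'$ is empty or all of the following hold.

1. The solution $z^\star$ is unique.
2. If $z\in\mathcal Z'$ and $\max_{z'\in\mathcal Z'}\langle Mz+q+c,z-z'\rangle\le\theta^4$, then $\|z-z^\star\|_\infty\le2\theta$.
3. Each $z_j^\star$ is either more than $10\theta$ from both bounds, or at a bound with a nonzero multiplier.

*Proof.* See Appendix B.2. ∎

### 7.2 Proof of Theorem 4

Each interval $[\mu_t,\mu_{t-1}]$ has logarithmic length at most $\kappa^2/T$. Apply Theorem 3 with $k=2\lceil\kappa^2\rceil$, followed by the inequalities of Minkowski and Markov. With probability at least $1-nTe^{-2\kappa^2}$,

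$$\int_{\mu_t}^{\mu_{t-1}}|h_j|\,\frac{d\mu}{\mu}\lesssim\frac1T\qquad\text{for all }j\text{ and }t.$$

On such an interval, (9) gives $|\dot z_j|\lesssim(\delta_j+\mu_t/\kappa)|h_j|$. For $C_2$ large, Grönwall's inequality yields

$$|z_j(\mu_t)-z_j(\mu_{t-1})|\le\tfrac18\big(\delta_j(\mu_{t-1})+\mu_t/\kappa\big). \tag{18}$$

If stage $t-1$ ends with error at most $e^{-2\kappa^2}$, then (18) places $z_j(\mu_t)$ in $I_j$ for every $j$. Condition (17) holds because $\|M\|\le\kappa$. By Lemma 3 and induction, every stage ends with error at most $e^{-2\kappa^2}$.

For $z=z(\mu_{\min})$ and any $z'\in\mathcal Z$, (7) and (10) give

$$\langle Mz+q+c,z-z'\rangle=\langle c-Y_\mu(z),z-z'\rangle\le n\kappa^{10}\mu_{\min}\le\theta^4/2. \tag{19}$$

By Lemma 4, $\|\tilde z-z^\star\|_\infty\le3\theta$, so rounding finds exactly the active bounds.

Let $E$ be the set of remaining coordinates. If $M_{EE}$ had a nonzero null vector, a small multiple of it could be added to $z_E^\star$. By part 3 of Lemma 4 this would give a second solution, contradicting part 1. The final system therefore determines $z^\star$. The failure probabilities sum to at most $n^{-10}$. ∎

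### 7.3 Proof of Theorem 1

**Lemma 5.** For $0<\varsigma\le1$, any Gaussian law of variance $\varsigma^2$ is within total variation distance $Cn^{-18}$ of a law that satisfies both conditions of Definition 1 with

$$K=C\max\{\sqrt{\log n}/\varsigma,\ e^{1/(8\varsigma^2)}\}.$$

*Proof.* See Appendix B.3. ∎

Rescale so that $\sigma=1$. The offsets can be extracted from the noise in the cost. Consider independent vectors

$$a\sim\mathcal N\Big(0,\frac{I}{4R^2}\Big),\qquad c'\sim\mathcal N\Big(0,\frac I4\Big),\qquad q\sim\mathcal N\Big(\bar c,\ \frac34I-\frac{MM^\top}{4R^2}\Big).$$

Then $q+c'+Ma\sim\mathcal N(\bar c,I)$. Given its input $c$, the algorithm samples $(a,c',q)$ conditionally on $q+c'+Ma=c$. Unconditionally, the three vectors have the product law above.

A point $x$ solves (1) if and only if $z=x+a$ solves (5) with data $(M,q,a,c')$. Condition on $q$, and run Algorithm 1 calibrated to the laws of Lemma 5. Replacing the Gaussian laws by these changes probabilities by $O(n^{-17})$. Theorem 4 then applies with $\kappa\le Ce^{R^2}\log n$. ∎

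### 7.4 Proof of Theorem 2

**Reduction.** Sample $g\sim\mathcal N(0,I)$ and set $a=A^\top(\bar b-b)+\sigma(I-A^\top A)g$. Then $a\sim\mathcal N(0,\sigma^2I)$ is independent of $c$. With $z=x+a$, problem (2) minimizes $c^\top z$ over $\mathcal Z'=\{z\in\mathcal Z:Az=\bar b\}$.

Use the laws of Lemma 5 as before, and take $\kappa=C_{R,\sigma}\log n$ with $C_{R,\sigma}$ large. Run the stages of Algorithm 1 on the deterministic data

$$M=e^{\kappa^2}A^\top A,\qquad q=-e^{\kappa^2}A^\top\bar b,$$

starting from the projection $\tilde z$ of $a+\frac12\mathbf 1$ onto $\{Az=\bar b\}$. Since Theorem 3 does not depend on $\|M\|$, (18) still holds. It remains to check (17) and the rounding.

**A priori bounds.** With probability $1-O(n^{-10})$, both $\|b-\bar b\|$ and $\|c-\bar c\|$ are at most $2\sigma\sqrt n$. Duality and (4) give

$$\min\{\|v\|_\infty:Av=b-\bar b\}\le R\|b-\bar b\|/\sqrt n\le1/8 .$$

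So some $\hat z\in\mathcal Z'$ is at distance at least $1/8$ from every bound.

Write $Y=Y_\mu(z(\mu))$. By (7), $Y\in\operatorname{range}(A^\top)$ and $\langle Y,z(\mu)-z'\rangle\le0$ for all $z'\in\mathcal Z'$. By (10),

$$(Y_j-c_j)(z_j(\mu)-\hat z_j)\ge|Y_j-c_j|/8-1 .$$

Summing over $j$ and using $\|c\|_1\le2n$ gives $\|Y-c\|_1\le24n$. Hence $\|Y\|\le26R\sqrt n$ by (4).

At the start, $\|\tilde z-(a+\frac12\mathbf 1)\|\le\|\hat z-(a+\frac12\mathbf 1)\|\le\sqrt n/2$, so $\|\tilde z-z(\mu_0)\|\le\sqrt n$. Also $M(\tilde z-z(\mu_0))=Y$. By Lemma 3, all inner iterates of stage $0$ obey $\|Y_\mu(z)\|\le53R\sqrt n$.

**Verifying (17).** Call $j$ *typical* if $c_j$ and $Y_j$ lie within $L$ of $\bar c_j$. In stage $0$, require the same of $Y_{j,\mu}(z_j)$ at the current iterate. By the bounds above, some $L=L(R)$ makes all but $n/(4R^2)$ indices typical.

On $[\bar c_j-L,\bar c_j+L]$, the function $|H^{-1}\circ F_j|$ is bounded by a constant depending only on $L$ and $\sigma$. For $C_{R,\sigma}$ large, (11) therefore gives $\delta_j>5\mu/\kappa$ for typical $j$.

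- If $t\ge1$, Lemma 3 shows that $j\notin P$.
- If $t=0$, the same lower bound on $\delta$ holds along the entire chord, since $Y_{j,\mu}$ is increasing. By (9) the slope is $\lesssim1$, so $j\notin P$ for $C_1$ large.

Thus $|P|\le n/(4R^2)$. For $y\in\operatorname{range}(A^\top)$, condition (4) gives

$$\frac{\sqrt n}{R}\|y\|\le\|y\|_1\le\frac{\sqrt n}{2R}\|y\|+\sqrt n\,\|y_{P^c}\|.$$

So $\|y\|\le2R\|y_{P^c}\|$, which implies (17).

**Rounding.** At $z=z(\mu_{\min})$ we have $\epsilon:=\|Az-\bar b\|=e^{-\kappa^2}\|Y\|$. The point

$$z^\circ=(1-8\epsilon)\big(z-A^\top(Az-\bar b)\big)+8\epsilon\hat z$$

belongs to $\mathcal Z'$ and is within $C\sqrt n\,\epsilon$ of $z$. By (19) and $\langle Y,z-z'\rangle\le0$, we get $c^\top(z^\circ-z')\le\theta^4$ for all $z'\in\mathcal Z'$.

Lemma 4, applied with $M=0$ and $q=0$, now shows that thresholding at $5\theta$ finds the active bounds. A unique optimum is a vertex, so the equations $Az=\bar b$ determine the remaining coordinates. ∎

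## 8 Discussions

Incoherence of a trajectory need not come from the design. For monotone problems, independent costs and bounds suffice once the common drift has been removed. Several questions remain open.

- *Unknown centers.* Calibration uses the mean of the data. An algorithm that sees only the perturbed instance would give a smoothed bound in the usual sense.
- *Small Gaussian noise.* Theorem 1 is exponential in $R^2$, whereas Theorem 4 is polynomial in the inverse noise level for offsets with polynomial tails. We do not know whether this difference is necessary.
- *Plain Newton steps.* Algorithm 1 modifies the curves outside windows that contain the next path point. We have not shown that unmodified Newton iterates stay in those windows.

## A Proofs for the calibrated path

We drop the subscript $u$ and use $K\le\kappa$, $\log(1/\mu)\le\kappa^2$ and $\mu\le\kappa^{-10}$ throughout.

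Regularity gives $|\partial_x\log\pi|\le K$ and $|\partial_u\log\pi|\le2K$. Since $\int_0^xe^{-Kt}dt\ge x/(2K)$ on $[0,1]$,

$$\rho(x)\ge\frac{x}{2K}\max\{\pi(0),\pi(x)\},\qquad1-\rho(x)\ge\frac{1-x}{2K}\max\{\pi(1),\pi(x)\}. \tag{20}$$

Adding these shows that $\pi\le2K$. Also $\pi\ge e^{-K}$, so

$$-K-\log\frac1x\le U\le K+\log\frac1{1-x}. \tag{21}$$

Direct calculation gives

$$\frac\mu{\delta s}\le B'\le\frac{2\mu}{\delta s},\qquad|B''|\le\frac{2B'}\delta,\qquad\log\frac s\delta-2\mu\le|B|\le\log\frac s\delta .$$

Together with (21) and $\log(1/\delta)\le\kappa^2+\log(s/\delta)$, this yields

$$\tfrac12\log(s/\delta)-1\le|V|\le\tfrac43\log(s/\delta)+1,\qquad\text{so}\qquad e^{|V|/2}\le2(s/\delta)^{2/3}. \tag{22}$$

Splitting integrals at $\delta=\mu$, we obtain

$$\int_0^1\frac\mu s\Big(\frac s\delta\Big)^{5/6}dx\le C\kappa^2\mu,\qquad Q:=\int_0^1e^{|V|/2}\pi\,dx\le1+C\kappa^8\mu\le2. \tag{23}$$

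For the second bound, use $e^{|V|/2}-1\le|V|e^{|V|/2}$, $\pi\le 2K$, and $|V|\le\log(s/\delta)+\mu\kappa^6(K+\log(1/\delta))$.

### A.1 Proof of Lemma 1

**The quantile map.** The logarithms of $H$, $1-H$ and $H'=H(1-H)/2$ are all $\frac12$-Lipschitz. Using Jensen's inequality for the lower bounds, each of the ratios

$$\frac{H_{\mu,u}}H,\qquad\frac{1-H_{\mu,u}}{1-H},\qquad\frac{H_{\mu,u}'}{H'}$$

lies in $[1/Q,Q]$. The condition on $f$ and (23) now give

$$S'_{\mu,u}\approx1,\qquad|H^{-1}(H_{\mu,u}(y))-y|\le4\log Q\le C\kappa^8\mu. \tag{24}$$

Thus $H^{-1}(F(Y_\mu(u)))=\xi+V+O(\kappa^8\mu)$. With (22) this proves (11). It also shows that $Y_\mu$ tends to $-\infty$ and $+\infty$ at the two endpoints.

The map $F^{-1}\circ H$ is increasing and $K$-Lipschitz, and (21) gives $-C\kappa^7\mu/x\le V\le C\kappa^7\mu/(1-x)$. This proves (10).

**The slope.** Substitute $r=\rho_u(x)$ in the integral defining $H_{\mu,u}$. Then $U=\log\frac r{1-r}$ no longer depends on $u$, while $\partial_ux=-\partial_u\rho/\pi$. Hence

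$$\partial_uH_{\mu,u}(y)=\int_0^1H'(y-V)\,B'\,\partial_u\rho\;dx .$$

Since $\partial_u\rho=\int_0^x\partial_u\pi=-\int_x^1\partial_u\pi$, we have $|\partial_u\rho|\le4K^2\delta$. So the integrand is bounded, which justifies differentiating under the integral. By (22) and (23),

$$\varepsilon(u,y):=\frac{\partial_uH_{\mu,u}(y)}{H'_{\mu,u}(y)}\qquad\text{obeys}\qquad|\varepsilon|\le C\kappa^4\mu .$$

Next, $U(u,u-a)=\log\int_a^up-\log\int_{u-1}^ap$. Its derivative in $u$ is

$$J=\frac{\pi(0)}{\rho(x)}+\frac{\pi(1)}{1-\rho(x)}\in\Big[\frac1K,\frac{4K}\delta\Big],$$

where the lower bound is the last condition of Definition 1 and the upper bound follows from (20). With $y=\xi+V$, the chain rule gives

$$d=S'_{\mu,u}(y)\,\big[B'+\mu\kappa^6J+\varepsilon(u,y)\big]. \tag{25}$$

We have $|\varepsilon|\le\frac12\mu\kappa^6J$ and $s\le1$. Hence $d\approx\mu/(\delta s)$.

**The motion.** Differentiating (6) in $\mu$ gives

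$$\varphi=S'_{\mu,u}(y)\Big[\dot V(x)-\frac{\int\omega\dot V}{\int\omega}\Big],\qquad\dot V=\frac\mu{1-x+\mu}-\frac\mu{x+\mu}+\mu\kappa^6U. \tag{26}$$

By (21), $|\dot V|\lesssim(\mu/s)(s/\delta)^{1/6}$. By (22) and (23), the average in (26) is $\lesssim\mu$ in absolute value. Therefore

$$|\varphi|\lesssim\frac\mu s\Big(\frac s\delta\Big)^{1/6}\lesssim\sqrt{\mu d}. \tag{27}$$

All these derivatives are continuous by dominated convergence. ∎

### A.2 Proof of Lemma 2

The identity $\int\omega\varphi=0$ is immediate from (26).

In (25) and (26), the quantities $S'_{\mu,u}(y)$, $\varepsilon$ and the average do not depend on $x$. By (20), $|\partial_xJ|\le2KJ/\delta$ and $0<\partial_xU\le4K/\delta$. Hence

$$|\partial_xd|\lesssim d/\delta,\qquad|\partial_x\varphi|\lesssim\mu/s^2+\mu/\delta\lesssim d.$$

To bound $\tau$, we may integrate from either end, since $\int_0^x\omega\varphi=-\int_x^1\omega\varphi$.

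*Case 1: $\delta(x)\ge1/K$.* By unimodality, $\pi\le\pi(x)$ on $[0,x]$ or on $[x,1]$. On that interval, (22) gives $\omega(t)/\omega(x)\le C(s(t)/\delta(t))^{2/3}$. By (27) and (23), $|\tau|\lesssim\mu$. This suffices because $\delta/s\ge1/2$.

*Case 2: $x<1/K$.* For $t<x$ we have $\pi(t)\le e\,\pi(x)$. Put

$$\lambda=\frac{(t+\mu)/t}{(x+\mu)/x}\ge1,\qquad\text{so that}\qquad\log(x/t)\le\log\lambda+\kappa^2 .$$

Using $\partial_xU\le4K/\delta$, we find

$$0\le V(x)-V(t)\le\log2+\log\lambda+4\kappa^7\mu\log(x/t)\le\tfrac43\log\lambda+1 .$$

Thus $\omega(t)/\omega(x)\le C\lambda^{2/3}$. By (27) and (23), $|\tau|\lesssim\mu(\delta/s)^{2/3}\le\mu\sqrt{\delta/s}$.

The case $x>1-1/K$ is symmetric. ∎

## B Proofs for the algorithm

### B.1 Proof of Lemma 3

Let $t\ge1$. On $I_j$ we have $\delta+\mu/\kappa\in[r_j/2,3r_j/2]$, so (9) gives $Y'_{j,\mu}\gtrsim w_j$. If $r_j\ge4\mu/\kappa$, then $\delta\ge r_j/4$ on $I_j$, and so $Y'_{j,\mu}\lesssim w_j$ as well.

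For $C_1$ large, every chord of $\hat Y_j$ therefore has slope at least $2\gamma w_j$, and $j\in P$ forces $r_j<4\mu/\kappa$. This proves part 1 and shows that

$$\mu\le w_j\lesssim1/\mu\ \text{ for all }j,\qquad w_j\approx1/\mu\ \text{ for }j\in P. \tag{28}$$

For $t=0$, the lower bound on the slopes and (28) hold because $\mu_0\approx1$.

The point $z=z'=z(\mu)$ is fixed by (8). Define

$$N=W^{-1/2}MW^{-1/2},\qquad e=W^{1/2}(z'-z(\mu)),\qquad u=(1+\gamma)e+Ne,\qquad v=(1-\gamma)e-Ne .$$

Since $N$ is monotone, $\|e\|\le\|u\|$ and $\|v\|^2\le\|u\|^2-4\gamma\|e\|^2$.

Let $\hat e=W^{1/2}(z-z(\mu))$ after step (8a), and write the $j$th chord slope as $(\beta_j+\gamma)w_j$. Then $\beta_j\ge\gamma$. Steps (8a) and (8b) read

$$(1+\beta_j)\hat e_j=v_j,\qquad u_j^+=(1-\beta_j)\hat e_j,$$

where $u^+$ is the next value of $u$. Hence $|u^+_j|\le|v_j|$, and $\|v\|$ never increases. For $t=0$ we also have $|Y_{j,\mu}(z_j)-Y_{j,\mu}(z_j(\mu))|=(\beta_j+\gamma)|\hat e_j|\le|v_j|$. This proves part 2.

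For $j\notin P$ we have $\beta_j\in[\gamma,1/\gamma]$, so $(u_j^+)^2\le(1-\gamma)v_j^2$. Consequently,

$$\|u^+\|^2\le\|u\|^2-\gamma\big(\|e\|^2+\|v_{P^c}\|^2\big). \tag{29}$$

Apply (17) to $\zeta=W^{-1/2}e$ and use (28):

$$\|(Ne)_P\|\lesssim\sqrt\mu\,\big(\|\zeta\|+\|(M\zeta)_{P^c}\|\big)\lesssim\|e\|+\|(Ne)_{P^c}\|\le2\|e\|+\|v_{P^c}\| .$$

So $\|u\|\lesssim\|e\|+\|v_{P^c}\|$, and (29) gives $\|u^+\|\le(1-\kappa^{-C})\|u\|$.

Initially $\|u\|\le e^{4\kappa^2}$, and at all times $\|z'-z(\mu)\|\le\mu^{-1/2}\|u\|$. Projection onto $\mathcal Z$ does not increase the error. Part 3 follows for $C_3$ large. ∎

### B.2 Proof of Lemma 4

**Parts 1 and 2.** Condition on everything except $c_j$. Adding the variational inequalities for two values of $c_j$ shows that the $j$th coordinate of a solution is a nonincreasing, possibly set-valued, function of $c_j$. It is single-valued outside a countable set. Doing this for each $j$ proves almost sure uniqueness.

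Let $z^\pm$ be the solutions for the costs $c\pm\theta^2e_j$. The function above has total variation at most one, and $f_j\le K/4$. Hence $\mathbb E(z_j^--z_j^+)\le K\theta^2$, and $z_j^--z_j^+\le\theta$ with probability at least $1-K\theta$.

Now let $z$ be as in part 2. Add its inequality tested at $z^+$ to the inequality for $z^+$ tested at $z$. By monotonicity, $\theta^2(z_j^+-z_j)\le\theta^4$. The same argument with $z^-$ gives

$$z_j^+-\theta^2\le z_j\le z_j^-+\theta^2 .$$

Since $z_j^\star\in[z_j^+,z_j^-]$, part 2 follows by a union bound.

**Part 3.** The optimality conditions require $Az=\bar b$ and a vector $y\in-(Mz+q)+\operatorname{range}(A^\top)$ such that each $y_i-c_i$ is normal to $[a_i,a_i+1]$ at $z_i$. That is, $(z_i,y_i)$ lies on an increasing staircase with corners $(a_i,c_i)$ and $(a_i+1,c_i)$.

Let $\mathcal S_j$ be the set of values of $(z_j,y_j)$ attainable when the staircase condition is imposed only for $i\ne j$. This set is independent of $(a_j,c_j)$. For two such configurations, $\langle z-z',y-y'\rangle\le0$, while each term with $i\ne j$ is nonnegative. So $(z_j-z_j')(y_j-y_j')\le0$, and $\mathcal S_j$ is a nonincreasing subset of the plane.

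The distribution functions of $a_j$ and $c_j$ are $K$-Lipschitz. Applying them maps a given corner to a uniform point of the unit square, and maps $\mathcal S_j$ to a nonincreasing set. Such a set meets $O(1/(K\theta))$ cells of a grid of mesh $K\theta$.

Hence, with probability at least $1-CK\theta$, both corners are more than $10\theta$ from $\mathcal S_j$. The true pair $(z_j^\star,y_j)$ lies on both $\mathcal S_j$ and the staircase, which proves part 3. ∎

### B.3 Proof of Lemma 5

Center the law and put $t_0=6\sqrt{\log n}$. Let $\psi(t)=t^2/2$ for $|t|\le t_0$, continued by its tangent lines outside this interval. The density $p(u)\propto e^{-\psi(u/\varsigma)}$ is within total variation distance $Ce^{-t_0^2/2}=Cn^{-18}$ of the Gaussian. It is even, $C^1$ and log-concave, and $|p'|\le(t_0/\varsigma)p$.

By log-concavity, the hazard rate $p/(1-F)$ is nondecreasing. On $[0,\infty)$ it therefore lies between $2p(0)\ge1/(C\varsigma)$ and its tail value $t_0/\varsigma$. By symmetry, the first condition of Definition 1 follows.

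If $[u-1,u]$ does not contain $0$, then $p$ attains its maximum over that interval at an endpoint. Otherwise one endpoint is within $1/2$ of $0$, and there $p\ge e^{-1/(8\varsigma^2)}\max p$. This gives the second condition. ∎
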